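\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate,booktabs,hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\card}{card}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\thr}{thr}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\title{On the Number of Models Produced by the SINDy Algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The SINDy algorithm selects a model from a dictionary of $n$ candidate terms by repeatedly fitting by least squares and deleting the coefficients below a threshold. Thresholding a single fit gives at most $n+1$ models as the threshold varies. Zhang and Schaeffer showed by an example that iterating can produce others. We ask how many. We prove that the largest possible number is $\kappa^{n-o(n)}$, where $\kappa=2^\alpha=1.7087\ldots$ and $\alpha$ is the nonzero fixed point of the binary entropy function. We also find the exact exponent at each sparsity level. The bounds are attained by dictionaries that are arbitrarily close to orthonormal. As an application, we show that it is NP-complete to decide whether some threshold yields a model with exactly one term. In contrast, Gaussian noise in the right-hand side makes the expected number of models polynomial.
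\end{abstract}

\section{Introduction}

A common way to learn an equation $\dot u=f(u)$ from measurements is to expand $f$ in a large dictionary and look for an expansion with few terms. Sampling leads to a linear system $Ax=b$, in which the columns of $A\in\R^{m\times n}$ hold the candidate functions and $b$ holds the estimated derivatives. The \emph{sparse identification of nonlinear dynamics} (SINDy) algorithm \cite{BPK} fixes a threshold $\lambda>0$, starts from $x^0=A^\dagger b$, and iterates:
\begin{subequations}\label{eq:scheme}
\begin{align}
S^k&=\{j:\ |x^k_j|\ge\lambda\},\\
x^{k+1}&=\argmin_{\supp(x)\subseteq S^k}\|Ax-b\|_2 .
\end{align}
\end{subequations}

In \cite{ZS}, Zhang and Schaeffer proved that the sets $S^k$ are nested, and that the scheme stops within $n$ steps at a local minimizer of an $\ell^0$-penalized least-squares objective. They also gave a $10\times10$ system on which the algorithm finds the correct support, although no thresholding of $A^\dagger b$ does. This example is our starting point. Thresholding $A^\dagger b$ offers at most $n+1$ supports. \emph{How many supports does the iteration offer, for fixed data, as $\lambda$ ranges over $(0,\infty)$?}

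The answer is the size of the family from which a user of the algorithm chooses. In \cite{Mangan}, the authors vary $\lambda$ and rank the resulting models by information criteria. In \cite{Chung}, candidate thresholds are read off from the magnitudes of the least-squares coefficients. Theoretical work since \cite{ZS} includes a statistical analysis of two thresholding passes \cite{Gao}, a description of one pass by projection scores \cite{Cho}, and a convergence theory for equations with unknown operator parameters \cite{WK}. For the largest possible number of models, we know of no earlier bounds other than the trivial ones, $n+1$ and $2^n$.

The corresponding question has been studied for convex methods. In \cite{GJM}, the authors constructed exponentially long regularization paths for support vector machines. In \cite{MY}, it was shown that the LASSO path has $(3^n+1)/2$ pieces in the worst case. Polynomial bounds under random perturbation of the matrix were obtained in \cite{LS} and improved in \cite{Sharma}, where tuning the LASSO to reach zero validation error was also proved NP-complete. The LASSO arguments use optimality conditions that determine the solution. The output of Equation \eqref{eq:scheme} depends on the history of deletions, and our arguments follow that history.

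\subsection{Contribution}

Let $N(n)$ be the largest number of distinct supports that the algorithm returns on one system with $n$ linearly independent columns. Let $N(n,s)$ be the largest number of such supports of size $s$. Write $H(\rho)=-\rho\log_2\rho-(1-\rho)\log_2(1-\rho)$, let $\alpha=0.7729\ldots$ be the nonzero solution of $H(\alpha)=\alpha$, and put $\kappa=2^\alpha$. In Section \ref{sec:analysis} we prove that
\[
N(n)=\kappa^{\,n-o(n)},\qquad \log_2N(n,s)=\min\{n-s,\ nH(s/n)\}-o(n).
\]
Moreover, $N(n,s)=\binom ns^{1-o(1)}$ for $1\le s\le(1-\alpha)n$. On the logarithmic scale, a sweep over one threshold can therefore be as large as a search over all $s$-sparse models.

The upper bound is a short counting argument, valid for any refitting rule that does not depend on $\lambda$. The main result is that least squares, which has only $O(n^2)$ free parameters, attains it. In Section \ref{sec:application} we apply the analysis to the choice of $\lambda$, for worst-case data and for noisy data.

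\section{Path Analysis}\label{sec:analysis}

Throughout, $A$ has full column rank, $[n]=\{1,\dots,n\}$, and $\bar S=[n]\setminus S$. We write $x[S]\in\R^n$ for the least-squares solution supported in $S$. With $S^{-1}:=[n]$, we have $x^k=x[S^{k-1}]$. A \emph{step} passes from $S^{k-1}$ to $S^k$ by deleting the indices $j\in S^{k-1}$ with $|x^k_j|<\lambda$. The sequence $(S^k)$ is the \emph{run} at $\lambda$. It is decreasing, and is constant from the first step that deletes nothing \cite[Theorem 2.1]{ZS}. Its final value $S(\lambda)$ is the support of the returned model.

The thresholds that produce a given run form the interval $(\lambda_-,\lambda_+]$, where
\begin{equation}\label{eq:interval}
\lambda_-=\max_{k\ge0}\ \max_{j\in S^{k-1}\setminus S^k}|x[S^{k-1}]_j|,\qquad
\lambda_+=\min_{k\ge0}\ \min_{j\in S^k}|x[S^{k-1}]_j|,
\end{equation}
with $\max\emptyset=0$ and $\min\emptyset=\infty$. These intervals partition $(0,\infty)$. We call their finite right endpoints \emph{breakpoints}.

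A \emph{composition} of $r\ge1$ is a sequence of positive integers with sum $r$. There are $2^{r-1}$ of them.

\subsection{Counting the Runs}

\begin{theorem}\label{thm:upper}
For $s<n$ we have $N(n,s)\le\min\{2^{n-s-1},\binom ns\}$. Consequently, $N(n)\le2\kappa^n$.
\end{theorem}

\begin{proof}
Order the elements $j$ of each set $S$ by increasing $|x[S]_j|$, breaking ties by index. This order does not depend on $\lambda$, and a step from $S$ deletes an initial segment of it. A run is therefore determined by the numbers of indices deleted in its nontrivial steps. If it ends at a set of size $s$, these numbers form a composition of $n-s$. This proves the first claim. Since $\alpha>1/2$, the entropy bound for a binomial tail gives:
\[
N(n)\le1+\sum_{1\le r\le\alpha n}2^{r-1}+\sum_{r>\alpha n}\binom nr\le2^{\alpha n}+2^{H(\alpha)n}=2\kappa^n.\qedhere
\]
\end{proof}

\begin{remark}\label{rem:runs}
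The proof also shows that there are at most $1+\sum_{r=1}^n2^{r-1}=2^n$ runs. Balancing $2^r$ against $\binom nr$ is a familiar device in exact exponential algorithms. It produces the same constant in an upper bound for the number of minimal separators of a graph \cite{FKTV}.
\end{remark}

\subsection{Reduction to a Boolean Process}

An \emph{energy} is a polynomial $E$ of degree at most two with integer coefficients, viewed as a function on $\{0,1\}^n$. Using $z_j^2=z_j$, we write
\[
E(z)=E(0)+c^Tz+\tfrac12z^TWz,
\]
where $W$ is symmetric with zero diagonal. We denote by $\|E\|_*$ the sum of the absolute values of the coefficients in this multilinear form. A variable is \emph{on} if it equals $1$ and \emph{off} otherwise. If $z_j$ is off, put
\[
\partial_jE(z):=E(z+e_j)-E(z)=c_j+(Wz)_j,
\]
so that $|\partial_jE|\le\|E\|_*$.

The \emph{process at level $t$} starts from $z=0$. In each step, it simultaneously switches on all variables that are off and satisfy $\partial_jE(z)<t$. The next lemma shows that the SINDy algorithm can carry out any such process, with ``on'' meaning ``deleted.''

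\begin{lemma}\label{lem:realize}
Let $E$ be an energy, let $K=\max\{1,\|c\|_\infty,\|W\|_\infty\}$, and let $0<\epsilon\le1/(36K^2)$. Let $A$ be either $(I+\epsilon W)^{1/2}$ or $I+\frac\epsilon2W$, and let $b=A(\one+\epsilon c)$. If $z$ is the indicator vector of $\bar S$, then for all $j\in S$:
\begin{equation}\label{eq:realize}
x[S]_j>0\qquad\text{and}\qquad\big|x[S]_j-1-\epsilon\,\partial_jE(z)\big|\le\epsilon/4 .
\end{equation}
In particular, if $t\in\Z+\frac12$ is positive, the run at $\lambda=1+\epsilon t$ coincides with the process at level $t$.
\end{lemma}

\begin{proof}
All norms in this proof are $\ell^\infty$ norms or the induced matrix norm. In both cases $A$ is invertible and $A^TA=I+\epsilon\tilde W$, where $\|\tilde W-W\|\le\epsilon K^2$ and $\|\tilde W\|\le2K$. Put $d=x[S]-(\one+\epsilon c)$. The normal equations and the support constraint give:
\[
d_S=-\epsilon(\tilde Wd)_S,\qquad d_{\bar S}=-(\one+\epsilon c)_{\bar S}.
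\]
Thus $\|d_S\|\le2\epsilon K\|d\|\le\|d\|/2$, which implies $\|d\|\le2$ and $\|d+z\|\le4\epsilon K$. It follows that
\[
d_S-\epsilon(Wz)_S=-\epsilon\big(\tilde W(d+z)\big)_S+\epsilon\big((\tilde W-W)z\big)_S
\]
has norm at most $9\epsilon^2K^2\le\epsilon/4$. This is the second inequality in Equation \eqref{eq:realize}. The first follows from it because $|\partial_jE|\le2K$. The last claim holds because $\partial_jE$ takes integer values.
\end{proof}

The first choice of $A$ has columns of unit length, and the second is rational when $\epsilon$ is. Both tend to $I$ as $\epsilon\to0$. We may \emph{pad} an energy with extra variables. A variable that does not appear in $E$ is switched on at once, and a variable that appears only with a large linear coefficient stays off.

As a first use of the lemma, we show that each step can contribute one power of $n$. The energy below acts as an analog-to-digital converter, a classical use of symmetric networks \cite{TH}.

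\begin{proposition}\label{prop:ksteps}
For $1\le k\le n$, the largest number of supports $S(\lambda)$ reached within $k$ steps on one system lies between $\lfloor n/k\rfloor^k$ and $\sum_{i=0}^k\binom ni$.
\end{proposition}

\begin{proof}
There are $\binom ni$ sequences of $i$ positive integers with sum at most $n$, so the upper bound follows as in Theorem \ref{thm:upper}.

For the lower bound, let $hk\le n$. Use variables $z_{i,r}$ with $i\in[k]$ and $0\le r<h$, put $z_{0,0}:=1$, and define:
\[
E=\sum_{i,r}z_{i,r}\Big[h^k(1-z_{i-1,0})+rh^{k-i}+\sum_{i'<i}h^{k-i'}\sum_{r'\ge1}z_{i',r'}\Big].
\]
Let $t=\frac12+\sum_i\delta_ih^{k-i}$, with digits $0\le\delta_i<h$. We claim that step $i$ switches on exactly $z_{i,0},\dots,z_{i,\delta_i}$, and that nothing changes after step $k$.

Suppose this holds for the first $i-1$ steps. Variables with first index above $i$ then have $\partial E\ge h^k>t$. The variable $z_{i,r}$ has $\partial E=rh^{k-i}+\sum_{i'<i}\delta_{i'}h^{k-i'}$, which is below $t$ exactly when $r\le\delta_i$. A variable $z_{i',r}$ with $i'<i$ that is still off has $r\ge1$, so its value of $\partial E$ has not decreased since step $i'$. This proves the claim. We obtain $h^k$ final states, and Lemma \ref{lem:realize} applies after padding.
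\end{proof}

\subsection{Attaining the Upper Bound}

The best choice in Proposition \ref{prop:ksteps} is $h=3$, which gives about $1.44^n$ models. To reach $\kappa^n$, both counts in Theorem \ref{thm:upper} must be nearly tight. The sizes of the steps must read almost one bit of $t$ per deletion. The final set must also record these bits with almost no redundancy. The difficulty is that the same deletions have to do both jobs.

We do the two jobs at different times. The digits of $t$ are read in rounds. The digits read in one round mark a set of variables, and the next round deletes exactly the marked variables. Their identity records the old digits, while the order and grouping of their deletion reads the new ones. Between rounds, the digits are kept in a small memory. This memory has to be reused although each of its variables can change only once, as in the write-once memories of \cite{RS}. We arrange this by letting the digits form Latin squares.

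\begin{proposition}\label{prop:main}
Let $L,B,q,h$ be positive integers with $L\le B$ and $q\le\min\{2^{L-1},\binom BL\}$. Put $T=2hLq^2$ and $n=T(B+2)$. There is an energy in $n$ variables with the following property. As $t$ ranges over $(\Z+\frac12)\cap(0,2^{BT})$, the process has at least $(q/e^2)^T$ distinct final states in which exactly $T(B-L)$ variables are off.
\end{proposition}

\begin{proof}
\emph{Part 1: symbols.} Fix a set $\Sigma$ of $q$ compositions of $L$, called \emph{symbols}, and order it lexicographically. For $u\in\R^B$, put $\val(u)=\sum_{\beta=1}^B2^{\beta-1}u_\beta$. Give each symbol $\pi$ a codeword $C(\pi)\in\{0,1\}^B$ with exactly $L$ ones, in such a way that $\val(\pi):=\val(C(\pi))$ is strictly increasing on $\Sigma$.

For a sequence $w=(r_1,\dots,r_l)$ of positive integers, define:
\[
\Gamma(w)=\{(r_1,\dots,r_{a-1},r):\ 1\le a\le l,\ 1\le r\le r_a\}.
\]
This set has $r_1+\dots+r_l$ elements. For $l\ge1$, let $w^+=(r_1,\dots,r_{l-1},r_l+1)$. The elements of $V=\bigcup_{\pi\in\Sigma}\Gamma(\pi)$ are called \emph{types}. For $v\in V$, put
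\[
\nu_v=\card\{\pi\in\Sigma:v\in\Gamma(\pi)\},\qquad \thr(v)=\min\{\val(\pi):\pi\in\Sigma,\ v\in\Gamma(\pi)\}.
\]
Then $\sum_v\nu_v=qL$. If $\pi=(r_1,\dots,r_\ell)\in\Sigma$ and $v=(r_1,\dots,r_{a-1},r)\in V$ with $a\le\ell$, then
\begin{equation}\label{eq:thr}
\thr(v)\le\val(\pi)\iff r\le r_a .
\end{equation}
Indeed, if $r\le r_a$ then $v\in\Gamma(\pi)$. If $r>r_a$, then every $\pi'$ with $v\in\Gamma(\pi')$ comes after $\pi$.

\medskip
\emph{Part 2: messages.} Let $M=hLq$, so that $T=2qM$. Divide $[T]$ into \emph{rounds} $R_k=\{(k-1)M+1,\dots,kM\}$, where $k\in[2q]$. Let $p(i)\in\Z_{2M}$ be the residue of $i$ modulo $2M$.

Write a sequence $(\pi_1,\dots,\pi_T)\in\Sigma^T$ as a $2q\times M$ array with one row per round. We call it a \emph{message} if the odd rows form $hL$ Latin squares of order $q$ placed side by side, and so do the even rows. A message has two properties:
\begin{enumerate}
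\item[(M1)] each symbol occurs exactly $hL$ times in each round;
\item[(M2)] the map $i\mapsto(p(i),\pi_i)$ is a bijection from $[T]$ to $\Z_{2M}\times\Sigma$.
\end{enumerate}
By (M2), the last round of a message is determined by the other rounds. The number of Latin squares of order $q$ is at least $(q!)^{2q}/q^{q^2}$ \cite[Theorem 17.2]{vLW}, hence at least $(q/e^2)^{q^2}$. There are therefore at least $(q/e^2)^T$ messages.

With $\omega_i=2^{B(T-i)}$ and $K_0=2^{BT}$, the \emph{level} of a message is:
\begin{equation}\label{eq:level}
t=\tfrac12+\sum_{i=1}^T\omega_i\val(\pi_i)\in(0,K_0).
\end{equation}
We also fix one symbol $\pi_0$, the same for all messages, and put $\pi_i=\pi_0$ for $i\le0$.

\medskip
\emph{Part 3: variables.} There are three kinds of variables, $T(B+2)$ in total:
\begin{itemize}
\item \emph{storage} variables, arranged in blocks $d_i=(d_{i,1},\dots,d_{i,B})$ for $i\in[T]$;
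\item \emph{memory} variables $f_{p,\pi}$, for $p\in\Z_{2M}$ and $\pi\in\Sigma$;
\item \emph{clock} variables $g_1,\dots,g_T$, together with the constant $g_0:=1$.
\end{itemize}
In each round, assign the type $v$ to exactly $h\nu_v$ of the $M$ blocks. We also write a storage variable as $z_j$ with $j=(i,\beta)$. It inherits a round $k(j)$ and a type $v(j)$ from its block. The storage variables with a given round and type form a \emph{class}. Fix a linear order $\prec$ on each class; variables in different classes are incomparable.

Given a message, call $d_{i,\beta}$ \emph{marked} if $C(\pi_{i-M})_\beta=1$. By (M1), the number of marked variables in the class $(k,v)$ is
\begin{equation}\label{eq:budget}
hL\nu_v=\card\{i\in R_k:\ v\in\Gamma(\pi_i)\}.
\end{equation}
We will construct one energy such that, at the level of any message, the process ends with exactly the unmarked storage variables off. There are $T(B-L)$ of these. They determine $\pi_1,\dots,\pi_{T-M}$, and hence the message, so the proposition will follow.

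\medskip
\emph{Part 4: the energy.} Nothing in this part depends on the message. Define the affine functions:
\begin{gather*}
y_v=\sum_{j:\,v(j)=v}z_j-\sum_p\ \sum_{\pi:\,v\in\Gamma(\pi)}f_{p,\pi},\\
U_p=\sum_{i:\,p(i)=p}g_{i-1}-\sum_\pi f_{p,\pi},\qquad
U'_p=\sum_\pi f_{p,\pi}-\sum_{i:\,p(i)=p}g_i ,
\end{gather*}
and put $y_v=0$ for $v\notin V$. Call a state \emph{legal} if:
\begin{enumerate}
\item[(L1)] every $y_v$, $U_p$, $U'_p$ and $g_{i-1}-g_i$ lies in $\{0,1\}$;
\item[(L2)] $y_vU'_p=0$ for all $v$ and $p$;
\item[(L3)] $y_v(1-y_w+y_{w^+})=0$ for all $v=(w,r)\in V$ with $w$ nonempty.
\end{enumerate}
We enforce these conditions by the usual quadratic penalties. Let $P_1$ be the sum of $\xi(\xi-1)$ over the functions $\xi$ in (L1). Let $P_2$ be the sum of the products in (L2) and (L3). We have $P_1\ge0$ everywhere, and each term of $P_2$ is nonnegative where $P_1=0$. Thus the energy $P=(1+\|P_2\|_*)P_1+P_2$ vanishes on legal states and is at least $1$ on all others.

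Next, put $X_i=C(\pi_0)$ for $i\le0$ and $R_0=\emptyset$. For $i\in[T]$ and $k\in[2q]$, define the affine functions:
\begin{align*}
X_i&=\sum_\pi f_{p(i),\pi}\,C(\pi)-\sum_{1\le i'<i,\ p(i')=p(i)}d_{i'+M},\qquad\qquad \tau_{(i,\beta)}=(X_{i-M})_\beta,\\
O_k&=\sum_{1\le i\le(k-2)M}\omega_i\val(d_{i+M})+\sum_{i\in R_{k-1}\cup R_k}\omega_i\val(X_i),\qquad
\Omega=\sum_{i=1}^T\omega_i(g_{i-1}-g_i).
\end{align*}
The vector $X_i$ will retrieve a codeword from memory, with the older entries cancelled by the blocks that have stored them. The only storage variables in $\tau_j$ and $O_{k(j)}$ belong to rounds before $k(j)$. With $j$ ranging over the storage variables, set:
\begin{align*}
Q_0&=\sum_jz_j\Big[K_0\Big(n(1-\tau_j)+\sum_{j'\prec j}(\tau_{j'}-z_{j'})\Big)+O_{k(j)}+\thr(v(j))\,\Omega\Big],\\
Q&=Q_0+(K_0+\|Q_0\|_*)\sum_jz_j\big(1-g_{(k(j)-1)M}+g_{k(j)M}\big),\\
E&=Q-\|Q\|_*\Big(\sum_{p,\pi}f_{p,\pi}+\sum_{i=1}^Tg_i\Big)+(K_0+2\|Q\|_*)P .
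\end{align*}
At a legal state, call a variable \emph{enabled} if it is off and switching it on alone gives a legal state. Since $0<t<K_0$, a step from a legal state obeys three rules:
\begin{enumerate}
\item[(R1)] an off variable that is not enabled stays off, because $\partial E\ge K_0$;
\item[(R2)] an enabled memory or clock variable is switched on, because $\partial E\le0$;
\item[(R3)] an enabled storage variable $z_j$ is switched on if and only if $\partial_jQ<t$.
\end{enumerate}

\medskip
\emph{Part 5: the states.} Fix a message and its level $t$. Let $i\in R_k$, write $\pi_i=(r_1,\dots,r_\ell)$, and put $w_l=(r_1,\dots,r_l)$ for $0\le l\le\ell$. Let $Z(i,l)$ be the state in which exactly the following variables are on:
\begin{itemize}
\item $g_{i'}$ and $f_{p(i'),\pi_{i'}}$, for $1\le i'<i$;
\item all marked variables of the rounds before $k$;
\item for each $v\in V$, the first $\chi_v$ marked variables of the class $(k,v)$, where
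\[
\chi_v=\card\{i'\in R_k:\ i'<i,\ v\in\Gamma(\pi_{i'})\}+1_{\{v\in\Gamma(w_l)\}}.
\]
\end{itemize}
By Equation \eqref{eq:budget}, each class has enough marked variables, and all of them are on in $Z(i,\ell)$ when $i=kM$. Let $Z'(i)$ be $Z(i,\ell)$ with $f_{p(i),\pi_i}$ also on. Let $Z(T+1,0)$ be the state in which only the unmarked storage variables are off. For every $i\in[T]$, switching on $g_i$ turns $Z'(i)$ into $Z(i+1,0)$.

By (M2) and Equation \eqref{eq:budget}, each completed round contributes zero to $y_v$. Therefore:
\begin{equation}\label{eq:values}
\begin{aligned}
&\text{at }Z(i,l):&&y_v=1_{\{v\in\Gamma(w_l)\}},&&U_p=1_{\{p=p(i)\}},&&U'_p=0;\\
&\text{at }Z'(i):&&y_v=0,&&U_p=0,&&U'_p=1_{\{p=p(i)\}}.
\end{aligned}
\end{equation}
At $Z(T+1,0)$ all three families vanish. At $Z(i,l)$, the nonempty sequences $w$ with $y_w=1$ and $y_{w^+}=0$ are exactly $w_1,\dots,w_l$. It follows that all of these states are legal.

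We now compute $\partial_jQ$ at $Z(i,l)$ for a storage variable $z_j$ that is off. The factor $1-g_{(k(j)-1)M}+g_{k(j)M}$ equals $0$ if $k(j)=k$ and $1$ otherwise. Hence $\partial_jQ\ge K_0>t$ unless $k(j)=k$, which we now assume.

Let $i_1\in R_{k-1}\cup R_k$. Every $i'\in[T]$ with $i'<i_1$ and $p(i')=p(i_1)$ satisfies $i'\le(k-2)M$. Its memory variable is on, and its contribution to $X_{i_1}$ is cancelled by $d_{i'+M}=C(\pi_{i'})$. Every $i'>i_1$ with $p(i')=p(i_1)$ exceeds $kM$, so its memory variable is off. Thus $X_{i_1}=C(\pi_{i_1})$ if $i_1<i$, and $X_{i_1}=0$ otherwise. Consequently, $\tau$ is the indicator of the marked variables in round $k$, and
\[
O_k=\sum_{1\le i'<i}\omega_{i'}\val(\pi_{i'}),\qquad\Omega=\omega_i .
\]
In $Q_0$, the variable $z_j$ occurs in the brackets of later rounds, whose multipliers are off, and in the brackets of the variables $j''\succ j$. It occurs in no other bracket. Hence
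\begin{gather*}
\partial_jQ=K_0\Delta_j+\sum_{1\le i'<i}\omega_{i'}\val(\pi_{i'})+\omega_i\thr(v(j)),\\
\Delta_j:=n(1-\tau_j)+\card\{j'\prec j:\ j'\text{ is marked}\}-\chi_{v(j)}.
\end{gather*}
Call $z_j$ \emph{next} if it lies in round $k$ and is the first marked variable of its class that is off. Then $\Delta_j=0$ if $z_j$ is next, and $\Delta_j\ge1$ otherwise. Since $0\le\sum_{i'>i}\omega_{i'}\val(\pi_{i'})\le\omega_i-1$, comparison with Equation \eqref{eq:level} gives, for every storage variable that is off:
\begin{equation}\label{eq:fire}
\partial_jQ<t\iff z_j\text{ is next and }\thr(v(j))\le\val(\pi_i).
\end{equation}

\medskip
\emph{Part 6: the transitions.} We show that for each $i$ the process moves through
\[
Z(i,0)\to Z(i,1)\to\dots\to Z(i,\ell)\to Z'(i)\to Z(i+1,0).
\]

Consider $Z(i,l)$, and use Equation \eqref{eq:values}. No clock variable is enabled, since switching one on would make some $U'_p$ negative. If $f_{p,\pi}$ is enabled, then (L1) forces $p=p(i)$ and $\Gamma(\pi)\subseteq\Gamma(w_l)$. Since $\pi\in\Gamma(\pi)$ has sum $L$, this means $l=\ell$ and $\pi=\pi_i$. Conversely, $f_{p(i),\pi_i}$ is enabled at $Z(i,\ell)$, because it is off by (M2) and $Z'(i)$ is legal.

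Now take an enabled storage variable, of type $v$. By (L1) we have $y_v=0$, and by (L3) we have $v=(w_a,r)$ for some $0\le a\le l$. The sum of $v$ is at most $L$, so $a<\ell$. If $a<l$, then $y_v=0$ gives $r>r_{a+1}$, and the variable stays off by Equations \eqref{eq:thr} and \eqref{eq:fire}. In particular, $Z(i,\ell)\to Z'(i)$.

The remaining case is $a=l<\ell$. Every off variable of a type $(w_l,r)$ is indeed enabled. Switching it on preserves (L1) and (L2), and (L3) holds for its own type. The conditions (L3) for the types in $\Gamma(w_l)$ involve only shorter sequences, so they are unaffected. By Equations \eqref{eq:thr} and \eqref{eq:fire}, the step switches on exactly the next variable of each type $(w_l,r)$ with $1\le r\le r_{l+1}$. These variables exist by Equation \eqref{eq:budget}. Thus $Z(i,l)\to Z(i,l+1)$.

At $Z'(i)$, condition (L2) blocks the storage variables, and (L1) blocks the memory variables and the $g_{i'}$ with $i'>i$. Only $g_i$ is enabled, so $Z'(i)\to Z(i+1,0)$.

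The process starts at $Z(1,0)=0$ and therefore reaches $Z(T+1,0)$. There all clock variables are on, so every remaining variable has $\partial_jQ\ge K_0$, and the process stops.
\end{proof}

Choosing the parameters gives the main result.

\begin{theorem}\label{thm:main}
Let $\phi(\rho)=\min\{1-\rho,H(\rho)\}$. There is an absolute constant $C_0$ such that, for all large $n$:
\begin{enumerate}[(i)]
\item for every $0\le s\le n$,
\[
n\,\phi(s/n)-C_0\frac{n\log\log n}{\log n}\le\log_2N(n,s)\le n\,\phi(s/n);
\]
\item $\alpha n-C_0\dfrac{n\log\log n}{\log n}\le\log_2N(n)\le\alpha n+1$;
\item for every $\delta>0$, both lower bounds are attained by square matrices with unit columns and $\|A-I\|_2\le\delta$.
\end{enumerate}
\end{theorem}

\begin{proof}
The upper bounds follow from Theorem \ref{thm:upper} and $\binom ns\le2^{nH(s/n)}$. For the lower bound in (i), put
\[
\rho=s/n,\qquad B=\lfloor\tfrac14\log_2n\rfloor,\qquad L=\lfloor(1-\rho)(B+3)\rfloor-2 .
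\]
If $L<1$ then $\phi(\rho)<3/B$, and if $L>B$ then $\rho=0$. In both cases a single support of size $s$ suffices, and $A=I$ provides one.

Otherwise, let $q=\min\{2^{L-1},\binom BL\}\le n^{1/4}$. Let $T$ be the largest multiple of $2Lq^2$ not exceeding $n/(B+3)$. Then $TB=n-O(n/B)$. Since $L+2\le(1-\rho)(B+3)$ and $B-L\le\rho(B+3)$, we have
\[
T(L+2)\le n-s,\qquad T(B-L)\le s .
\]
Pad the energy of Proposition \ref{prop:main} with $n-s-T(L+2)$ variables that are switched on at once and $s-T(B-L)$ variables that stay off. Lemma \ref{lem:realize} now gives $\log_2N(n,s)\ge T(\log_2q-3)$.

We have $|L/B-(1-\rho)|\le3/B$. The standard bounds $\binom BL\ge2^{BH(L/B)}/(B+1)$ and $|H(x)-H(y)|\le H(|x-y|)$ therefore give $\log_2q\ge B\phi(\rho)-O(\log B)$, uniformly in $\rho$. Hence
\[
\log_2N(n,s)\ge n\phi(\rho)-O\big(n(\log B)/B\big),
\]
which proves (i). For (ii), take $s=\lfloor(1-\alpha)n\rfloor$, so that $\phi(s/n)=\alpha-O(1/n)$. For (iii), use $A=(I+\epsilon W)^{1/2}$ with $\epsilon$ small.
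\end{proof}

An exactly orthonormal dictionary gives at most $n+1$ models, since refitting leaves the surviving coefficients unchanged. By (iii), no positive bound on the coherence or on the restricted isometry constants lowers the exponent.

The result carries over to the STRidge algorithm of \cite{Rudy}, in which every fit minimizes $\|Ax-b\|_2^2+\gamma\|x\|_2^2$ on the current support.

\begin{corollary}
For each fixed $\gamma>0$, parts (i) and (ii) of Theorem \ref{thm:main} hold for STRidge.
\end{corollary}

\begin{proof}
The proof of Theorem \ref{thm:upper} is unchanged. For the lower bounds, replace $(A,b)$ by $(\theta A,\theta b)$. As $\theta\to\infty$, the ridge fit on each set $S$ tends to $x[S]$. By Equation \eqref{eq:realize}, the finitely many comparisons with the thresholds used above have margin at least $\epsilon/4$. Their outcomes are therefore the same for large $\theta$.
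\end{proof}

\subsection{Examples and Sharpness}

The first example shows that the returned supports need not be nested in $\lambda$, even though each run is nested.

\begin{example}
Let
\[
A=\begin{pmatrix}1&0&0\\0&1&0\\-2&1&1\end{pmatrix},\qquad b=\begin{pmatrix}1\\3\\5\end{pmatrix}.
\]
Then $x^0=(1,3,4)^T$, and the algorithm returns:
\begin{center}
\begin{tabular}{c|ccccc}\toprule
$\lambda$&$(0,1]$&$(1,2]$&$(2,3]$&$(3,4]$&$(4,\infty)$\\\midrule
$S(\lambda)$&$\{1,2,3\}$&$\{2,3\}$&$\{2\}$&$\{3\}$&$\emptyset$\\
output&$(1,3,4)$&$(0,3,2)$&$(0,4,0)$&$(0,0,5)$&$(0,0,0)$\\\bottomrule
\end{tabular}
\end{center}
The third term leaves the model and comes back at a larger threshold. Trying only the thresholds $|x^0_j|$ misses the model $\{2,3\}$. The first bound of Theorem \ref{thm:upper} is attained for every $s<3$, so $N(3)=5$.\qed
\end{example}

For very sparse models, the error term in Theorem \ref{thm:main} can exceed the main term. The second example covers this range.

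\begin{example}\label{ex:binary}
Take $h=2$ and $k=\lfloor n/2\rfloor$ in the proof of Proposition \ref{prop:ksteps}. Every subset of the $k$ columns indexed by $(1,1),\dots,(k,1)$ is then returned for some $\lambda$. Hence $N(n,s)\ge\binom{\lfloor n/2\rfloor}s$, which is $\binom ns^{1-o(1)}$ when $1\le s=o(n)$. Together with Theorem \ref{thm:main}(i), this gives
\[
N(n,s)=\binom ns^{1-o(1)}\qquad\text{uniformly for }1\le s\le(1-\alpha)n .
\]
By Theorem \ref{thm:upper}, the constant $1-\alpha=0.2270\ldots$ cannot be increased.\qed
\end{example}

\section{Application: Selecting the Threshold}\label{sec:application}

Equation \eqref{eq:interval} gives a way to list all models without a grid. Start from any $\lambda>\|A^\dagger b\|_\infty$, run the algorithm, replace $\lambda$ by the endpoint $\lambda_-$ of that run, and repeat until $\lambda_-=0$. This procedure performs each distinct run exactly once. By Theorem \ref{thm:main} it can take exponential time. We show that even a simple question about its output is hard in the worst case, and that noise makes the procedure efficient.

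\subsection{Worst-Case Data}

The first example in \cite[Section 2.3]{ZS} chooses $\lambda$ so as to obtain a model with one term. In general, it is hard to tell whether this can be done. As in the hardness results of \cite{Sharma} for other algorithms, we encode a truth assignment in a scalar parameter.

\begin{theorem}\label{thm:np}
Given rational $A$ and $b$, it is NP-complete to decide whether $\card S(\lambda)=1$ for some $\lambda>0$. This remains true for square matrices with $\|A-I\|_2\le2^{-n}$.
\end{theorem}

\begin{proof}
A run is a certificate. It is checked by computing the endpoints in Equation \eqref{eq:interval} and verifying that $\lambda_-<\lambda_+$.

For hardness, take a 3-CNF formula with variables $u_1,\dots,u_k$ and $\mu$ clauses. Let $\psi_l(u)$ be the number of true literals in clause $l$, which is an affine function of $u$. Introduce further variables $g_1,\dots,g_{k+2}$, $f_1,\dots,f_\mu$ and $o$. Put $g_0=1$ and $D=2^k+2$, and define:
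\begin{align*}
E_1&=\sum_{i=1}^ku_i\Big[D(1-g_{i-1})+2^{k-i}+\sum_{i'<i}2^{k-i'}u_{i'}\Big]\\
&\qquad+\sum_{l=1}^\mu f_l\big[D(1-g_k)+D\psi_l(u)-1\big]+o\Big[2^k+D\Big(\mu g_{k+2}-\sum_lf_l\Big)\Big],\\
E_2&=E_1-(1+\|E_1\|_*)\,g_{k+1}\Big(\sum_iu_i+\sum_lf_l\Big),\\
E&=E_2+(D+\|E_2\|_*)\sum_{i=2}^{k+2}g_i(1-2g_{i-1}).
\end{align*}
Apply Lemma \ref{lem:realize} with $A=I+\frac\epsilon2W$ and $\epsilon=2^{-n}/(36K^2)$. The instance is computable in polynomial time. Write an arbitrary $\lambda>0$ as $1+\epsilon t$. By Equation \eqref{eq:realize}, a step deletes $j$ if $\partial_jE<t-\frac14$ and keeps $j$ if $\partial_jE\ge t+\frac14$.

Initially $\partial E=0$ for $g_1$, and $\partial E\ge1$ for all other variables. If the first step keeps $g_1$, then $t\le\frac14$ and $S(\lambda)=[n]$. Otherwise $t>-\frac14$, so any variable with $\partial E\le-1$ is deleted. Each $g_i$ is then deleted by step $i$, and all $u_i$ and $f_l$ are deleted by step $k+2$. Thus the only possible support of size one is $\{o\}$.

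Assume from now on that the first step deletes $g_1$. If $t>2^k+\frac14$, that step also deletes $o$. So assume $t\le2^k+\frac14$, in which case any variable with $\partial E\ge D-1$ is kept. As long as $o$ has not been deleted, induction on the steps gives the following:
\begin{itemize}
\item $g_i$ is deleted exactly in step $i$, since before that step it has $\partial E\ge D$;
\item $u_i$ is not deleted before step $i$, for the same reason;
\item no $f_l$ is deleted before step $k+1$, since until then it has $\partial E\ge D-1$.
\end{itemize}
In step $k+1$, the variable $f_l$ has $\partial E=D\psi_l(u)-1$. It is deleted exactly when the current $u$ violates clause $l$. If this happens for some $l$, then $o$ has $\partial E\le-2$ in step $k+2$ and is deleted. Hence $S(\lambda)=\{o\}$ implies that the formula is satisfiable.

Conversely, let $u^*$ satisfy the formula, and take $t=\frac12+\sum_i2^{k-i}u^*_i\le2^k-\frac12$. As in Proposition \ref{prop:ksteps}, the first $k$ steps produce $u=u^*$. No $f_l$ is deleted in step $k+1$, and all of them are deleted in step $k+2$, together with $g_{k+2}$. Thus $o$ has $\partial E=2^k$ throughout, and $S(\lambda)=\{o\}$.
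\end{proof}

\subsection{Noisy Data}

The constructions above place their breakpoints very close together. Noise in $b$ prevents this, for every dictionary. The proof conditions on all but one random coordinate, as is common in smoothed analysis \cite{BV}. What makes this work here is that moving $b$ along one column of $A$ changes only one coefficient, in every fit that uses that column.

\begin{theorem}\label{thm:noise}
Let $A$ be fixed, with columns $a_1,\dots,a_n$, and let $b=b_0+\sigma\eta$, where $\sigma>0$ and $\eta\sim\mathcal N(0,I_m)$. For a bounded interval $J\subset(0,\infty)$, let $Y(J)$ be the number of breakpoints in $J$. Then:
\begin{equation}\label{eq:noise}
\mathbb E\,Y(J)\le\sqrt{\frac2\pi}\;\frac{n\,|J|}{\sigma}\sum_{j=1}^n\|a_j\|_2 .
\end{equation}
If $\|A\|_2=1$, the expected number of distinct runs over all $\lambda>0$, and hence of distinct models, is at most
\[
2+n^2\,\|A^\dagger b_0\|_\infty/\sigma+2n^{5/2}\|A^\dagger\|_2 .
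\]
\end{theorem}

\begin{proof}
Fix $\lambda,\delta>0$. Let $\mathcal E_j$ be the event that the run at $\lambda$ has $|x^k_j|\in[\lambda,\lambda+\delta)$ for some $k$. If $[\lambda,\lambda+\delta)$ contains a breakpoint, then it contains the endpoint $\lambda_+$ of the run at $\lambda$, so some $\mathcal E_j$ occurs.

Fix $j$, and write $b=b'+\xi a_j$ with $\xi=\sigma\langle\eta,a_j\rangle/\|a_j\|_2^2$. Then $\xi\sim\mathcal N(0,\sigma^2/\|a_j\|_2^2)$ is independent of $b'$. Let $x'[S]$ denote the fit to $b'$. Since $a_j=Ae_j$, we have
\[
x[S]=x'[S]+\xi e_j\qquad\text{for every }S\ni j .
\]
Consider the modified run at $\lambda$ in which $j$ is never deleted. By this identity, its sets depend only on $b'$. They are nested and contain $j$, so there are at most $n$ of them. The true run agrees with the modified run until $j$ is deleted. Hence $\mathcal E_j$ implies that $|x'[S]_j+\xi|\in[\lambda,\lambda+\delta)$ for one of these sets $S$. Conditioning on $b'$ and bounding the density of $\xi$ gives:
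\[
\mathbb P(\mathcal E_j)\le n\cdot2\delta\cdot\frac{\|a_j\|_2}{\sigma\sqrt{2\pi}} .
\]

Let $J=[\lambda_0,\lambda_1)$ with $\lambda_0>0$, and cut $J$ into half-open intervals of equal length $\delta$. The expected number of these intervals that contain a breakpoint is at most the right-hand side of Equation \eqref{eq:noise}. This number tends to $Y(J)$ as $\delta\to0$, so Fatou's lemma proves Equation \eqref{eq:noise}. Other bounded intervals follow by taking limits.

For the last claim, put $\Lambda=\|A^\dagger b_0\|_\infty+2\sigma\sqrt n\,\|A^\dagger\|_2$. Every breakpoint is at most $\|A^\dagger b\|_\infty$. The Gaussian tail bound gives $\mathbb P(\|A^\dagger b\|_\infty>\Lambda)\le2ne^{-2n}\le2^{-n}$. By Remark \ref{rem:runs} there are never more than $2^n$ runs. Their expected number is therefore at most $2+\mathbb E\,Y((0,\Lambda])\le2+n^2\Lambda/\sigma$.
\end{proof}

\begin{remark}
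Equation \eqref{eq:noise} does not involve the condition number of $A$. Its linear dependence on $|J|/\sigma$ cannot be replaced by a smaller power, even at the cost of a polynomial factor in $n$. To see this, take the system of Example \ref{ex:binary} with $n=2k$, and let $J=[1,1+2^k\epsilon]$ and $\sigma=\epsilon/(16\sqrt n)$. With probability at least $3/4$ we have $\|\sigma\eta\|_2<\epsilon/8$. Since $\|A^{-1}\|_2\le2$, every coefficient then moves by less than $\epsilon/4$, and all $2^k$ models persist. Thus $\mathbb E\,Y(J)\ge\frac34(2^k-1)$, while $|J|/\sigma=16\sqrt n\,2^k$.
\end{remark}

\section{Discussion}

We have measured how much the iteration in the SINDy algorithm adds to a single thresholding. One step offers at most $n+1$ models, a fixed number $k$ of steps can offer on the order of $n^k$, and the full algorithm can offer $(1.7087\ldots)^{n-o(n)}$. Each of these rates is sharp. Choosing the threshold is NP-hard in the worst case. With Gaussian noise in $b$, all models can be listed using an expected number of runs that is polynomial in $n$, the signal-to-noise ratio and the condition number.

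The extremal systems use very fine numerical precision, which Theorem \ref{thm:noise} shows cannot be avoided, and we do not claim that they arise from polynomial dictionaries sampled along a trajectory. It would be interesting to count the models for such dictionaries. Theorem \ref{thm:noise} treats $A$ as fixed, so it does not cover measurement noise that enters both $A$ and $b$, as in the experiments of \cite{ZS}. We also do not know whether $N(n)$ is within a polynomial factor of $\kappa^n$.

\end{document}
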